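# The Worst-case Convergence Rate of Probability Estimation by Pairwise Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise coupling turns two-class probability estimates into a distribution over $k$ classes. The coupling iteration of Wu, Lin, and Weng (2004), used in LIBSVM, is known to converge when all pairwise estimates are positive. We determine its worst-case rate. Whenever the iteration is defined, the $\ell_1$ error after $m$ sweeps is at most $C\exp(-(8-o(1))m/k)$, where $C$ is absolute and the $o(1)$ term depends only on $k$. The constant 8 cannot be increased. The worst-case number of sweeps for accuracy $\epsilon$ is $\Theta(k\log(1/\epsilon))$, even for noiseless estimates and the uniform initial point. In contrast, diagonally scaled conjugate gradients need only $O(\log^2k+\log(1/\epsilon))$ iterations.

**Keywords:** pairwise coupling, probability estimates, Gauss-Seidel method, iteration complexity

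## 1. Introduction

A classification problem with $k$ classes is often handled by training one classifier for each pair of classes. For a new observation, the classifier for $i$ and $j$ returns an estimate $r_{ij}$ of the probability of class $i$, given that the class is $i$ or $j$. A coupling method then converts these numbers into one probability vector.

A widely used choice is the second method of Wu et al. (2004), which minimizes a quadratic function by a simple iteration. Their Theorem 4 proves convergence when all $r_{ij}>0$, but gives no rate. Every test point produces new $r_{ij}$, which may be mutually inconsistent or extremely close to zero. It is therefore desirable to have a rate that does not depend on them.

In this paper we prove such a rate and show that it is optimal, including the leading constant in the exponent. The bound holds for the unmodified algorithm, from every initial point, and without the positivity assumption. We know of no earlier bound on the number of iterations of this algorithm.

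Section 2 recalls the algorithm and related results. Sections 3 and 4 give the upper and lower bounds. Section 5 compares the algorithm with conjugate gradients, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Survey of Existing Results

Throughout, $k\ge2$, $r_{ij}\in[0,1]$, and $r_{ij}+r_{ji}=1$ for $i\ne j$. We write $e$ for the vector of ones and $e_t$ for the $t$th unit vector. Logarithms are natural.

### 2.1 Method by Wu, Lin, and Weng

The probability estimate of Wu et al. (2004) solves

$$\min_p\ f(p)=\sum_{i<j}(r_{ji}p_i-r_{ij}p_j)^2=p^TQp\qquad\text{subject to } e^Tp=1, \tag{1}$$

where

$$Q_{ii}=q_i=\sum_{j:j\ne i}r_{ji}^2,\qquad Q_{ij}=-r_{ij}r_{ji}\quad(i\ne j).$$

For positive $r$, their Theorems 2 and 3 show that the solution is nonnegative and unique. Their Theorem 4 shows that the following procedure (their Algorithm 2) converges to it.

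**Algorithm 1**

1. Choose a probability vector $p=p^0$.
2. For $t=1,\dots,k,1,\dots$, set

$$\Delta=\frac{f(p)-(Qp)_t}{q_t},\qquad p\leftarrow p^+=\frac{p+\Delta e_t}{1+\Delta}. \tag{2}$$

A pass through $t=1,\dots,k$ is a *sweep*, and $p^m$ is the iterate after $m$ sweeps. The standard implementation uses $\Theta(k^2)$ operations per sweep.

We call $r$ *admissible* if all $q_t>0$, which is needed to write (2). If $q_t=0$, then $f(e_t)=0$ and there is nothing to compute. For admissible $r$, the vector $p+\Delta e_t$ is nonnegative. It is also nonzero, because $p=e_t$ gives $\Delta=0$. Hence all iterates are probability vectors.

Equation (46) of Wu et al. (2004), which is an algebraic identity, gives

$$f(p)-f(p^+)=\theta^2\,(q_t+f(p)),\qquad \theta=\frac{\Delta}{1+\Delta}. \tag{3}$$

### 2.2 Results on Coordinate Descent

Cyclic coordinate descent converges linearly under general conditions (Luo and Tseng, 1992). The known constants depend on the conditioning of the problem; see Sun and Ye (2021) for the worst case over convex quadratics.

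Because of its normalization, (2) moves along the line through $p$ and a vertex of the simplex. The closest analysis is thus that of Mazumder and Wang (2023), whose method uses the same directions with other step lengths. On the simplex, their Theorem 3.2 reduces the objective gap by a constant factor in $O(k^2\chi)$ sweeps, where $\chi$ is the Euclidean condition number. For (1), $\chi$ can have order $k^2$, as it does for the data displayed after Theorem 1. That bound then has order $k^4$, whereas ours has order $k$.

### 2.3 Results on Related Problems

The coupling method of Hastie and Tibshirani (1998) fits a Bradley-Terry model. Hunter (2004) studies the convergence of iterations for this model, and Han et al. (2026) obtain their local convergence factors from Jacobians. Those results concern a different objective.

Linear systems in symmetric M-matrices, a class that contains $Q$ when it is nonsingular, can be solved in nearly linear time by randomized methods (Daitch and Spielman, 2008; Ahmadinejad et al., 2019). These solvers give no information about Algorithm 1.

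## 3. Our Upper Bound

The relation $r_{ij}+r_{ji}=1$ prevents the two coefficients of a term in (1) from both being small. We first express this fact as a sharp inequality.

### 3.1 An Inequality for (1)

Let $D=\operatorname{diag}(q_1,\dots,q_k)$.

**Theorem 1** *For every $r$ and every $v$ with $e^Tv=0$,*

$$\|v\|_1^2\le4(k-1)\,v^TQv,\qquad v^TDv\le\frac{k+2}{4}\,v^TQv. \tag{4}$$

Appendix A contains the proof. Both inequalities are equalities for $v=(k-1,-1,\dots,-1)^T$ when $r_{1j}=1$ for all $j>1$ and $r_{ij}=1/2$ for distinct $i,j>1$.

By Theorem 1, $f$ is strictly convex on the hyperplane $e^Tp=1$. So for every $r$, problem (1) has a unique solution $\pi$, determined by the nonsingular system

$$Q\pi=\lambda e,\qquad e^T\pi=1. \tag{5}$$

Here $\lambda=f(\pi)\ge0$. In particular, $\pi$ is continuous in $r$. It is nonnegative for positive $r$, and hence for all $r$. For positive $r$ we even have $\pi>0$, since $\pi_t=0$ would give $(Q\pi)_t<0$.

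We need one more consequence of $r_{ij}+r_{ji}=1$. As $r_{ij}^2+r_{ji}^2\ge1/2$, any $l$ diagonal entries of $Q$ sum to at least $l(l-1)/4$. Thus the $l$th smallest satisfies

$$q_{(l)}\ge(l-1)/4. \tag{6}$$

### 3.2 The Rate of Algorithm 1

Our main result is the following.

**Theorem 2** *There are an absolute constant $C$ and numbers $\gamma_k$, with $\inf_k\gamma_k>0$ and $\gamma_k=8-O(k^{-1/10})$, such that for every $k\ge2$, every admissible $r$, and every initial probability vector,*

$$\|p^m-\pi\|_1\le C\exp(-\gamma_k m/k),\qquad m=0,1,2,\dots \tag{7}$$

The proof, given in Appendix B, writes a sweep as a Gauss-Seidel type step with a nonlinear forcing term. We show that either $f$ decreases quickly or the forcing term is nearly a multiple of $e$. Together with Theorem 1, this yields a rate of order $1/k$. The constant 8 comes from a further estimate on the differences of successive iterates.

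## 4. Our Lower Bounds

We now show that both the exponent in (7) and the resulting number of sweeps are optimal.

### 4.1 The Constant in (7)

Define the worst-case convergence factor

$$\rho_k=\sup_{r,\,p^0}\ \limsup_{m\to\infty}\|p^m-\pi\|_1^{1/m},$$

where $r$ ranges over admissible data.

**Theorem 3** *For $k\ge4$,*

$$\Big(\frac{k-3}{k+1}\Big)^2\le\rho_k\le\Big(\frac{k+8}{k+24}\Big)^{1/2}.$$

*Hence $\rho_k=1-8/k+O(k^{-2})$. The same bounds hold if only positive $r$ are allowed.*

See Appendix C for the proof. It follows that any estimate of the form (7) must have $\gamma_k\le8+O(1/k)$, even if $C$ may depend on $k$, $r$, and $p^0$.

### 4.2 Noiseless Data

Theorem 3 concerns large $m$, and its example uses inconsistent estimates. Slow convergence also occurs at moderate accuracy with exact estimates.

**Theorem 4** *Let $k\ge4$ and $0<\epsilon\le1/2$. There is a positive probability vector $\pi$ such that, for $r_{ij}=\pi_i/(\pi_i+\pi_j)$ and $p^0=e/k$,*

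$$\|p^m-\pi\|_1>\epsilon\qquad\text{for all } m\le10^{-3}\,k\log(1/\epsilon).$$

The example, analyzed in Appendix D, has two equally likely classes and $k-2$ very unlikely ones. By Theorems 2 and 4, the worst-case number of sweeps is $\Theta(k\log(1/\epsilon))$, uniformly in $k\ge4$ and $\epsilon\le1/2$. The worst-case cost is therefore $\Theta(k^3\log(1/\epsilon))$, which is no better than Gaussian elimination on (5).

## 5. Relation to Conjugate Gradients

The factor $k$ in the number of sweeps can be avoided by another elementary method. Let $P$ be the orthogonal projector onto $V=(D^{-1/2}e)^\perp$, and substitute $p=e/k+D^{-1/2}y$ with $y\in V$. Then (1) becomes the positive definite system

$$My=-PD^{-1/2}Qe/k,\qquad M=PD^{-1/2}QD^{-1/2}\big|_V. \tag{8}$$

A product with $M$ costs $O(k^2)$ operations, as a sweep does.

**Theorem 5** *For every admissible $r$ and $0<\epsilon\le1/2$, conjugate gradients applied to (8) from $y=0$ reach $\|p-\pi\|_1\le\epsilon$ in $O(\log^2k+\log(1/\epsilon))$ iterations.*

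The reason, shown in Appendix E, is that $M$ has only $O(\log k)$ eigenvalues below $1/2$.

## 6. Discussion

All our results are worst-case statements in exact arithmetic. The constants that our proof gives for $C$ and for the error term in $\gamma_k$ are large, and we have not optimized them. For moderate $k$, Theorem 3 is the numerically informative statement. The constant 8 describes the decay as $m$ grows. For a fixed $\epsilon$, we determine the number of sweeps only up to an absolute factor.

## Appendix A. Proof of Theorem 1

Let $v\ne0$. After relabeling and a change of sign, $v_1=\max_i|v_i|$. Put $I_-=\{j:v_j<0\}$ and $I_+=\{i\ne1:v_i>0\}$, with sizes $n\ge1$ and $l$, so that $n+l\le k-1$. Define

$$\sigma=\sum_{j\in I_-}|v_j|,\quad \tau=\sum_{i\in I_+}v_i,\quad a=\sum_{j\in I_-}v_j^2,\quad b=\sum_{i\in I_+}\sum_{j\in I_-}\min(v_i^2,v_j^2).$$

Then $\|v\|_1=2\sigma$, $v_1=\sigma-\tau$, and $a\ge\sigma^2/n$.

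If $v_i>0>v_j$, then $r_{ji}v_i-r_{ij}v_j$ is a convex combination of $|v_i|$ and $|v_j|$. Therefore $v^TQv\ge a+b$, which proves the first inequality.

For the second, we discard negative products and use $r_{ij}r_{ji}\le1/4$:

$$4(v^TDv-v^TQv)=4\sum_{i\ne j}r_{ij}r_{ji}v_iv_j\le(\sigma^2-a)+(\sigma^2-v_1^2)\le(n-1)a+\sigma^2-v_1^2 .$$

We must bound the last expression by $(k-2)(a+b)$. If $l=0$, this holds because $v_1=\sigma$. If $l\ge1$, then $n\le k-2$, and it suffices to show $\sigma^2-v_1^2\le la+nb$.

If the largest $|v_i|$ over $I_+\cup I_-$ is attained in $I_+$, then $b\ge a$, so $nb\ge\sigma^2$. Otherwise $b\ge\sum_{i\in I_+}v_i^2\ge\tau^2/l$, and

$$la+nb\ge\frac ln\sigma^2+\frac nl\tau^2\ge2\sigma\tau\ge\sigma^2-v_1^2.\qquad\square$$

## Appendix B. Proof of Theorem 2

For fixed $m$ and $p^0$, both $p^m$ and $\pi$ are continuous functions of admissible $r$. Our constants will not depend on $r$, so we may assume that $r$ is positive. Then $\pi>0$.

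### B.1 Rewriting a Sweep

Let $A=Q-\lambda ee^T$. By (5), $z^TAz=v^TQv$ for $v=z-(e^Tz)\pi$. Thus $A$ is positive semi-definite, with null space spanned by $\pi$. Write $\|z\|_A^2=z^TAz$ and $\|z\|_D^2=z^TDz$, and set

$$g(p)=f(p)-\lambda=\|p-\pi\|_A^2,\qquad g_m=g(p^m),\qquad d_m=g_{m-1}-g_m,\qquad v^m=p^m-\pi .$$

The symmetric matrix $B=D-A$ has nonnegative entries $b_{ii}=\lambda$ and $b_{ij}=r_{ij}r_{ji}+\lambda$, and $B\pi=D\pi$. Split $B=L+U$, where $L$ is strictly lower triangular and $U$ is upper triangular.

We follow the algorithm through unnormalized vectors $x=sp$ with $s>0$. The step (2) becomes $x^+=x+s\Delta e_t$, and so

$$s=(1-\theta)s^+,\qquad x_t^+-x_t=\theta s^+,\qquad q_tx_t^+=(Bx)_t+s\,g(p). \tag{9}$$

Let $x^m=s_mp^m$ and $\delta^m=x^m-x^{m-1}$. Let $\beta_t^m$ be the value of $s\,g(p)$ just before step $t$ of sweep $m$. Then

$$Dx^m=Lx^m+Ux^{m-1}+\beta^m, \tag{10}$$

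that is, $Ax^m=\beta^m-U\delta^m$. Multiplying by $v^m$ gives

$$s_mg_m=(v^m)^T\beta^m-(v^m)^TU\delta^m. \tag{11}$$

Next let $q=\min_iq_i$ and $H=\sum_i1/q_i$. Although $H$ may be arbitrarily large, we claim that

$$g_m\le2q,\qquad g_mH\le g_m/q+6\sqrt{kg_m}\qquad(m\ge1). \tag{12}$$

For the first bound, it suffices by monotonicity to show $f(p^+)\le2q_t$ in (2). This is clear if $f(p)\le q_t$. Otherwise, $(Qp)_t\le q_t$ gives $1-\theta=1/(1+\Delta)\le q_t/f(p)$. Then (3) gives $f(p^+)\le(1-\theta^2)f(p)\le2q_t$.

For the second bound, (6) gives $q_{(l+1)}\ge\sqrt{ql}/2$. Hence $H\le1/q+4\sqrt{k/q}$, and we apply the first bound.

### B.2 Two Lemmas

The first lemma uses two classical devices: scaling an M-matrix to a graph Laplacian, and viewing Gauss-Seidel steps as projections (see, e.g., Daitch and Spielman, 2008; Xu and Zikatanov, 2002). For a vector $z$, define

$$z_{ij}=\sqrt{b_{ij}\pi_j/\pi_i}\;z_i,\qquad \Phi(z)=\sum_{i\le j}z_{ji}^2 .$$

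From $B\pi=D\pi$ we obtain

$$y_{ij}z_{ji}=b_{ij}y_iz_j,\qquad\sum_{i,j}z_{ij}^2=\|z\|_D^2,\qquad\sum_{i<j}(z_{ij}-z_{ji})^2=\|z\|_A^2. \tag{13}$$

In particular, $0\le\Phi(z)\le\|z\|_D^2$.

**Lemma 6** *(i) For all $y$ and $z$, $|y^TUz|\le\|y\|_D\|z\|_D$.*

*(ii) If $e^Tv=0$, then $\lambda\|v\|_2^2\le\|v\|_A^2$, and for all $z$,*

$$|v^TUz|\le\frac{\sqrt{k+2}+8}{4}\,\|v\|_A\,\big(\|z\|_D+2\|z\|_A\big).$$

*(iii) If $Dy=Ly+Uz+h$, then $\|y\|_A^2\le\Phi(z)-\Phi(y)+2h^Ty$.*

**Proof.** (i) Apply Cauchy-Schwarz to $y^TUz=\sum_{i\le j}y_{ij}z_{ji}$.

(ii) Since $b_{ij}\ge\lambda$,

$$\|v\|_A^2\ge\lambda\sum_{i<j}\pi_i\pi_j\Big(\frac{v_i}{\pi_i}-\frac{v_j}{\pi_j}\Big)^2=\lambda\sum_i\frac{v_i^2}{\pi_i}\ge\lambda\|v\|_2^2 .$$

Also $\lambda\|z\|_2^2=\sum_iz_{ii}^2\le\|z\|_D^2$. So the diagonal of $U$ contributes at most $\|v\|_A\|z\|_D$ to $|v^TUz|$.

By (13), the numbers $(\sum_{i<j}z_{ij}^2)^{1/2}$ and $(\sum_{i<j}z_{ji}^2)^{1/2}$ differ by at most $\|z\|_A$, and the smaller is at most $\|z\|_D/\sqrt2$. The same holds for $v$. Therefore

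$$\begin{aligned}|v^TUz|&\le\Big(\frac{\|v\|_D}{\sqrt2}+\|v\|_A\Big)\Big(\frac{\|z\|_D}{\sqrt2}+\|z\|_A\Big)+\|v\|_A\|z\|_D\\&\le\tfrac12\big(\|v\|_D+4\|v\|_A\big)\big(\|z\|_D+2\|z\|_A\big).\end{aligned}$$

Now use $\|v\|_D\le\frac12\sqrt{k+2}\,\|v\|_A$ from Theorem 1.

(iii) Multiplying the equation by $y$ gives

$$\sum_{i,j}y_{ij}^2=\sum_{i<j}y_{ij}y_{ji}+\sum_{i\le j}y_{ij}z_{ji}+h^Ty.$$

After doubling and completing squares, this reads

$$\Phi(z)-\Phi(y)+2h^Ty=\|y\|_A^2+\sum_{i\le j}(y_{ij}-z_{ji})^2.\qquad\square$$

The second lemma controls the nonlinear terms when the decrease is small.

**Lemma 7** *Consider $J$ consecutive sweeps with final gap $g>0$ and total decrease $d$, and scale $x$ so that $s=1$ at their end. Suppose that $d\le\eta g$ and $JdH\le\eta^2$, where $0<\eta\le1/20$. Then each of these sweeps satisfies*

$$\|\delta^m\|_D\le(1+2\eta)\sqrt{d_m},\qquad|(v^m)^TU\delta^m|\ge(1-10\eta)g_m, \tag{14}$$

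*and each except the first satisfies*

$$|(\beta^m-\beta^{m-1})^T\delta^m|\le(8gH+J^{-1/2})(d_{m-1}+d_m). \tag{15}$$

**Proof.** Summed over all $Jk$ steps, (3) gives $\sum q_t\theta^2\le d$. Hence $\sum|\theta|\le\sqrt{JdH}\le\eta$. By (9), each value of $s$ is the product of the later factors $1-\theta$, so $|s-1|\le\exp(\eta)-1\le2\eta$. The first part of (14) now follows from (3) and (9).

All gaps during these sweeps lie in $[g,(1+\eta)g]$, so $|\beta^m_t-g|\le4\eta g$. Since $e^Tv^m=0$ and $\|v^m\|_1\le2$, we get $|(v^m)^T\beta^m|\le8\eta g_m$. With (11), this proves the second part of (14).

For (15), put $\bar d=d_{m-1}+d_m$. By Cauchy-Schwarz and (14),

$$\|\delta^{m-1}\|_1+\|\delta^m\|_1\le\sqrt H\big(\|\delta^{m-1}\|_D+\|\delta^m\|_D\big)\le2\sqrt{H\bar d}.$$

Between the two visits to coordinate $t$, the value of $s$ changes by at most this amount, and the gap changes by at most $\bar d$. Thus $|\beta^m_t-\beta_t^{m-1}|\le4g\sqrt{H\bar d}+2\bar d$. The left side of (15) is then at most $(8gH+4\sqrt{H\bar d})\bar d$. Finally, $4\sqrt{H\bar d}\le4\eta/\sqrt J\le J^{-1/2}$. $\square$

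### B.3 A Rate of Order $1/k$

If a gap vanishes, all later iterates equal $\pi$. So we only consider sweeps $m\ge1$ with $g_m>0$.

Take $J=1$ and $\eta=1/20$ in Lemma 7. Either one of its hypotheses fails, or (14) and Lemma 6(i) give $g_m/2\le1.1\|v^m\|_D\sqrt{d_m}$. In every case,

$$\frac1{d_m}\le400\max\Big\{\frac1{g_m},\ H,\ \frac{\|v^m\|_D^2}{g_m^2}\Big\}. \tag{16}$$

Suppose first that $g_m>1/k$, and let $\psi(u)=\sqrt{k/u}+u^{-2}$. By (12), $H\le8\sqrt{k/g_m}$. Also, $\|v^m\|_D^2\le g_m+\frac14\|v^m\|_1^2\le g_m+1$. So (16) gives $d_m\psi(g_m)\ge1/3200$. Moreover $g_m\psi(g_m)\ge1$, and $\psi\ge\psi(g_m)/4$ on $[g_m,2g_m]$. Hence

$$\int_{g_m}^{g_{m-1}}\psi(u)\,du\ge\tfrac14\min(d_m,g_m)\,\psi(g_m)\ge\frac1{12800}.$$

By convexity, $g_0\le\max_iq_i\le k$. Since $\int_{1/k}^k\psi(u)\,du\le3k$, it follows that $g_{m_0}\le1/k$ for $m_0=38400k+1$.

Suppose next that $g_m\le1/k$. Then $g_mH\le8$ by (12), and $\|v^m\|_D^2\le kg_m$ by Theorem 1. So (16) gives $d_m\ge g_m/(1600k)$. With $c=1/3200$, and using (12) again, we obtain for all $m\ge m_0$

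$$g_m\le g_{m_0}\exp\Big(-\frac{c(m-m_0)}k\Big),\qquad g_mH\le8\exp\Big(-\frac{c(m-m_0)}{2k}\Big). \tag{17}$$

Theorem 1 gives $\|v^m\|_1\le2\sqrt{kg_m}$, and $\|v^m\|_1\le2$ always holds. As $m_0=O(k)$, this proves (7) for every $k$ with $c/2$ in place of $\gamma_k$.

### B.4 The Constant 8

It remains to treat $k$ larger than an absolute constant. Put $n=\lfloor k^{1/5}\rfloor$ and $J=n^2$, and divide the sweeps after $m_0$ into blocks of length $J$. Below, $C_1,C_2,\dots$ are absolute constants.

Consider a block with final gap $g>0$ and total decrease $d$. Let $\kappa=gH$, so $\kappa\le8$ by (17). We claim that

$$\frac dg\ge\frac{16J}k\Big(1-C_1\big(n^{-1/2}+\sqrt\kappa\big)\Big). \tag{18}$$

We may assume $d\le16Jg/k$. Then $d/g\le16/n^3$ and $JdH\le128J^2/k\le128/n$. For large $k$, Lemma 7 therefore applies with $\eta=12/\sqrt n$.

Number the sweeps of the block $1,\dots,J$, and choose $a\le n$ with $d_a\le d/n$. Subtracting consecutive instances of (10) gives

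$$D\delta^m=L\delta^m+U\delta^{m-1}+(\beta^m-\beta^{m-1}).$$

Apply Lemma 6(iii) and sum over $m=a+1,\dots,J$. The terms in $\Phi$ telescope, so (14) and (15) yield

$$\sum_{m=a+1}^J\|\delta^m\|_A^2\le\|\delta^a\|_D^2+4\Big(8\kappa+\frac1n\Big)d\le\Big(\frac6n+32\kappa\Big)d. \tag{19}$$

On the other hand, (14), Lemma 6(ii), and $g_m\ge g$ give

$$(1-10\eta)\sqrt g\le\frac{\sqrt{k+2}+8}4\Big((1+2\eta)\sqrt{d_m}+2\|\delta^m\|_A\Big).$$

Take Euclidean norms over $m=a+1,\dots,J$. By the triangle inequality and (19),

$$(1-10\eta)\sqrt{(J-n)g}\le\frac{\sqrt{k+2}+8}4\Big(1+2\eta+2\sqrt{6/n+32\kappa}\Big)\sqrt d .$$

Squaring proves (18).

Since $16J/k\le16/n^3$ and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, (18) shows that the $i$th block decreases the logarithm of the gap by at least

$$\frac{16J}k\Big(1-C_2\big(n^{-1/2}+\sqrt{\kappa_i}\big)\Big),$$

where $\kappa_i$ is its value of $\kappa$. The losses due to $\kappa_i$ have a bounded sum, because (17) gives

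$$\sum_{i\ge1}\frac Jk\sqrt{\kappa_i}\le\sqrt8\sum_{i\ge1}\frac Jk\exp\Big(-\frac{ciJ}{4k}\Big)\le\frac{4\sqrt8}c .$$

Set $\gamma_k=8(1-C_2n^{-1/2})$, which lies in $[1,8]$ for large $k$. Then $kg_{m_0+iJ}\le C_3\exp(-2\gamma_kiJ/k)$ for all $i\ge0$. The gaps are nonincreasing and $m_0+J=O(k)$, so $kg_m\le C_4\exp(-2\gamma_km/k)$ for all $m\ge m_0$. The bound $\|v^m\|_1\le2\min(1,\sqrt{kg_m})$ now gives (7). For the finitely many remaining $k$, we take $\gamma_k=c/2$. $\square$

## Appendix C. Proof of Theorem 3

We use Theorem 10.1.4 of Ortega and Rheinboldt (1970). It states that if a map is differentiable at an interior fixed point, with a derivative of spectral radius $\varrho<1$, then $\varrho$ is the supremum of $\limsup_m\|\text{error}_m\|^{1/m}$ over the orbits converging to that point.

For admissible $r$, a sweep is a smooth map near $\pi$. In (10), $\beta^m$ vanishes to second order at $\pi$. So the unnormalized sweep has derivative $G=(D-L)^{-1}U$, with $G\pi=\pi$. The normalized sweep has derivative $(I-\pi e^T)G$ on $e^\perp$, which represents the map induced by $G$ on $\mathbb R^k/\operatorname{span}(\pi)$. Its spectral radius $\varrho(r)$ is continuous in $r$.

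**Upper bound.** By continuity, it suffices to bound $\varrho(r)$ for positive $r$. Put $E=D+\lambda I$ and $K=L^T-L$. Then

$$2(D-L)=E+K+A,\qquad2U=E+K-A .$$

Let $Z=\{z:\pi^TUz=0\}$. Since $\pi^T(D-L)=\pi^TU$, we have $\pi^TUG=\pi^TU$, so $Z$ is invariant under $G$. Since $2\pi^TU\pi=\pi^TE\pi>0$, it is complementary to $\pi$. Hence $\varrho(r)$ is the spectral radius of $G|_Z$.

For $z\in Z$, (13) and $\pi_{ij}=\pi_{ji}$ give

$$(\pi^TEz)^2=(\pi^TKz)^2=\Big(\sum_{i<j}\pi_{ij}(z_{ji}-z_{ij})\Big)^2\le\tfrac12\,\pi^TE\pi\,\|z\|_A^2 .$$

Let $v=z-(e^Tz)\pi$. In the inner product defined by $E$, the squared distance from $z$ to $\operatorname{span}(\pi)$ is at most $v^TEv$. Pythagoras' theorem, Theorem 1, and Lemma 6(ii) therefore give

$$z^TEz\le v^TEv+\tfrac12\|z\|_A^2\le\Big(\frac{k+2}4+1+\frac12\Big)\|z\|_A^2=\frac{k+8}4\|z\|_A^2. \tag{20}$$

By taking real and imaginary parts, (20) extends to the complexification of $Z$.

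Now let $Gz=\mu z$ with $z\ne0$ in that space. As in the classical analysis of relaxation methods (Varga, 1962), we express $\mu$ by quadratic forms. With $w=z^*Ez$, $a=z^*Az$, and $z^*Kz=\mathrm i\omega$ for a real $\omega$,

$$\mu=\frac{w-a+\mathrm i\omega}{w+a+\mathrm i\omega}.$$

As $U$ is entrywise nonnegative,

$$R:=|w-a+\mathrm i\omega|=2|z^*Uz|\le2|z|^TU|z|=w-|z|^TA|z|\le w.$$

Together with (20), this gives

$$|\mu|^2=\frac{R^2}{R^2+4aw}\le\frac w{w+4a}\le\frac{k+8}{k+24}.$$

All orbits converge by Theorem 2, so the upper bound on $\rho_k$ follows.

**Lower bound.** Let $S=\{3,\dots,k\}$ and $n=k-2$. For $\alpha>0$, consider the linear sweep

$$x_j\leftarrow\frac1{n-1+\alpha}\sum_{i\in S,\,i\ne j}x_i,\qquad j=3,\dots,k. \tag{21}$$

Let $\zeta\in(0,1)$ solve $\sum_{i=1}^{n-1}\zeta^{-i}=n-1+\alpha$. By substitution, (21) multiplies the vector $(\zeta,\zeta^2,\dots,\zeta^n)$ by $\mu_\alpha=\zeta^n$. The arithmetic-geometric mean inequality gives $n-1+\alpha\ge(n-1)\zeta^{-n/2}$, so

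$$\Big(\frac{k-3}{k-3+\alpha}\Big)^2\le\mu_\alpha<1. \tag{22}$$

Take $r_{1j}=r_{j2}=1$ for $j\in S$, $r_{ij}=1/2$ within $S$, and $r_{21}=\tau\in(0,1)$. Then

$$q_1=\tau^2,\qquad q_2=(1-\tau)^2+n,\qquad q_j=(n+3)/4\quad(j\in S),\qquad\lambda\le f(e_1)=\tau^2 .$$

As $\tau\to0$, the matrix $\hat B=D^{-1/2}BD^{-1/2}$ stays bounded. Its entries between $\{1,2\}$ and $S$ tend to zero. Within $S$, its diagonal entries tend to zero and the others tend to $1/(n+3)$.

The matrix $G$ is similar to $(I-\hat L)^{-1}\hat U$, where $\hat L$ and $\hat U$ are the corresponding triangular parts of $\hat B$. Along a subsequence, this matrix converges to a block diagonal matrix whose $S$ block is the sweep (21) with $\alpha=4$. So $G$ has eigenvalues tending to $\mu_4$. Since $\mu_4\ne1$, they are eventually eigenvalues of the induced map, and $\sup_r\varrho(r)\ge\mu_4$.

By continuity, the same supremum is obtained over positive $r$. For such $r$ we have $\pi>0$, so every orbit converging to $\pi$ eventually consists of probability vectors. The cited theorem and (22) complete the proof. $\square$

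## Appendix D. Proof of Theorem 4

Take $\pi$ proportional to $(1,1,\tau,\dots,\tau)$, with $r_{ij}=\pi_i/(\pi_i+\pi_j)$. It solves (1) because $f(\pi)=0$. The theorem asserts finitely many strict inequalities, so by continuity it suffices to prove them for the limiting data as $\tau\to0$.

With $S$ and $n$ as in Appendix C, these data have $r_{1j}=r_{2j}=1$ for $j\in S$, and $r_{ij}=1/2$ within $\{1,2\}$ and within $S$. They are admissible, with $q_1=q_2=1/4$ and $q_j=(n+7)/4$ for $j\in S$. Moreover,

$$\pi=(\tfrac12,\tfrac12,0,\dots,0)^T,\qquad\lambda=0,\qquad H\le12,\qquad f(p^0)=\frac{2n}{k^2}\le\min\Big(\frac14,\frac2k\Big).$$

Use the unnormalized iteration (9) with $s_0=1$. By (3), every step has $\theta^2\le f(p)/(q_t+f(p))\le1/2$, so $1/(1-\theta)\le\exp(2|\theta|)$. Over $m$ sweeps, $\sum|\theta|\le\sqrt{mHf(p^0)}\le\sqrt{24m/k}$. Hence $s_m\le\exp(10\sqrt{m/k})$.

By (9), each update in $S$ is at least the corresponding update (21) with $\alpha=8$. That update is monotone in $x$, and initially the coordinates in $S$ dominate $(\zeta,\dots,\zeta^n)/k$. Therefore $x^m_j\ge\mu_8^{m+1}/k$ for all $j\in S$.

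By (22), $\mu_8\ge\exp(-16/(k-3))\ge\exp(-64/k)$. Since $2n\ge k$, we obtain for $m\ge1$

$$\|p^m-\pi\|_1\ge2\sum_{j\in S}\frac{x_j^m}{s_m}\ge\exp\Big(-\frac{128m}k-10\sqrt{\frac mk}\Big).$$

The final bound also holds for $m=0$, when the error is $2n/k\ge1$. If $m/k\le10^{-3}\log(1/\epsilon)$ and $\epsilon\le1/2$, then $128m/k+10\sqrt{m/k}<\log(1/\epsilon)$. The error thus exceeds $\epsilon$. $\square$

## Appendix E. Proof of Theorem 5

The inequality $(a-b)^2\le2a^2+2b^2$ gives $v^TQv\le2v^TDv$. With Theorem 1, the eigenvalues $\mu_i$ of $M$ lie in $[4/(k+2),2]$.

Order the classes so that $q_1\le\dots\le q_k$. Compression to a subspace does not increase the Frobenius norm, so (6) gives

$$\sum_i(1-\mu_i)^2\le2\sum_{i<j}\frac{r_{ij}^2r_{ji}^2}{q_iq_j}\le2\sum_{i=1}^{k-1}\frac1{q_{i+1}}\le8(1+\log k).$$

Hence the number $l$ of eigenvalues below $1/2$ is at most $32(1+\log k)$.

We treat these eigenvalues by the standard polynomial argument for outliers (Axelsson and Lindskog, 1986). For $m\ge l$, let

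$$\phi(u)=\Big(1-\frac{4u}5\Big)^{m-l}\prod_{i:\mu_i<1/2}\Big(1-\frac u{\mu_i}\Big).$$

This polynomial has degree $m$ and satisfies $\phi(0)=1$. It vanishes at the small eigenvalues, and $|\phi|\le k^l(3/5)^{m-l}$ on $[1/2,2]$.

Conjugate gradients minimize the energy norm of the error over all polynomials of degree at most $m$ with value 1 at zero. Here that norm is $\sqrt{f(p)-\lambda}$, and initially it is at most 1. By Theorem 1, the $m$th iterate satisfies

$$\|p-\pi\|_1\le2\sqrt k\,k^l(3/5)^{m-l}.$$

This is at most $\epsilon$ for some $m=O(\log^2k+\log(1/\epsilon))$. $\square$
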